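\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Hub}{\mathcal{H}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{When does timing make leaders?\\ Asynchronous learning on networks of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A large society of comparable agents who keep pooling their log-likelihood ratios learns the truth when they all update at once. We ask what happens when each updates with probability $\Phi<1$ per step, or when they update one at a time. We consider networks of bounded degree and reversible rules with weights of order one, whose sum is common to all agents and differs from one. Naive Bayesian updating on a regular graph is an example. On planar networks, and on all networks excluding a fixed minor, we prove that any fixed amount of asynchrony destroys the wisdom of crowds. The effective number of opinions entering the consensus is at most $e^{C/(1-\Phi)}$ whatever the population, which is optimal up to the constant, and the error probability stays away from zero. On networks with polynomially small separators we determine the tolerable asynchrony, up to constant factors, as the inverse of an electrical resistance. We also solve the model of Livan and Marsili with $k\to\infty$ uninformed leaders: it aggregates information if and only if $\Phi k\to\infty$.
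\end{abstract}

\maketitle

\begin{quotation}
{\em ``This result is, I think, more creditable to the trustworthiness of a democratic judgment than might have been expected.''}\\
\rightline{(from F. Galton \cite{Galton})~~~~~~~~~{}}
\end{quotation}

\section{Introduction}

The crowd that impressed Galton wrote its guesses on cards, and each card was counted once. A society that deliberates has no such safeguard. A piece of news reaches the same person along many routes and may be counted each time, an effect known as persuasion bias \cite{DVZ}. How often it is counted depends on who knows whom, but also on who happens to listen first.

The role of the network is well understood. Under the averaging rule of DeGroot \cite{DeGroot}, a growing society is wise exactly when the largest individual influence vanishes \cite{GJ}, as it does on undirected graphs of bounded degree. Elboim, Peres and Peretz \cite{EPP} showed that such graphs stay wise when agents average one at a time. Agents who treat their neighbors as independent sources, however, add log-likelihood ratios instead of averaging them (see \cite{MTJ} for log-linear rules in general). Livan and Marsili \cite{LM} studied this additive rule on a regular graph with a clique of uninformed leaders. Their simulations led them to assert that, below a critical fraction of simultaneous updates, errors persist in arbitrarily large societies. This leaves open whether such a transition exists, what locates it, and whether it needs leaders at all.

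The relevant random matrix products are linear systems in the sense of \cite{Liggett}, close relatives of directed polymers. On $\mathbb Z$ and $\mathbb Z^2$ these grow more slowly than their mean and localize \cite{Yoshida,NY}. For polymers, an exponential gap between typical and mean growth was proved in \cite{CV} on $\mathbb Z$ and in \cite{Lacoin} on $\mathbb Z^2$, where its size is now known precisely \cite{BL}. On irregular graphs the gap was obtained under heat kernel bounds with spectral dimension strictly below two \cite{CSZ,KKN}; dimension two is left out \cite[Remark 2.20]{CSZ}. A planar network need not obey such bounds, and may even have exponential volume growth. Social learning also calls for estimates at infinite time that are uniform over finite graphs.

We reach three conclusions. The first two concern networks of bounded degree and reversible rules with weights of order one whose common sum differs from one. {\em i)} If the network is planar, or excludes a fixed minor, any fixed asynchrony hands the decision to a bounded number of agents with probability bounded below. {\em ii)} If the network has polynomially small separators, the asynchrony it tolerates is of order $1/R_*$, where $R_*$ is a resistance defined by the graph alone. In particular there are regular graphs on which both phases occupy an interval of update probabilities. {\em iii)} In the model of \cite{LM} with a large clique, the threshold concerns the number of leaders who update together and not a fraction of the population. Below it we find the limiting error probability.

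Section \ref{model} sets up the model. Sections \ref{equals} and \ref{leaders} treat societies without and with designated leaders, and Section \ref{concl} concludes. The main estimates are proved in the Appendices.

\section{Networks and update rules}
\label{model}

\subsection{Communities and their resistance}

Let $G=(V,E)$ be a connected graph with $N\ge2$ vertices. For $K\subset V$, let $\partial K$ be the set of edges leaving $K$. If $\emptyset\ne K\ne V$, let $\Lambda_K$ be the $K\times K$ submatrix of the combinatorial Laplacian. Thus $R_i=(\Lambda_K^{-1})_{ii}$ is the effective resistance between $i$ and $V\setminus K$. We define the \emph{echo resistance} of $K$ by
\begin{equation}
\R(K)=\max_F\frac{\sum_{i\in K}F_{ii}^2}{\tr(F\Lambda_KF)},
\end{equation}
where $F$ ranges over nonzero symmetric $K\times K$ matrices. By Lemma \ref{meet} below, it measures how often two copies of one piece of news meet again before leaving $K$. It increases with $K$, and
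\begin{equation}\label{sandwich}
\frac1{|K|}\sum_{i\in K}R_i\le\R(K)\le\max_{i\in K}R_i\le|K|.
\end{equation}
For the first inequality take $F=\Lambda_K^{-1}$. For the second apply $f_i^2\le R_i\langle f,\Lambda_Kf\rangle$ to the $i$-th column $f$ of $F$. The third holds because $R_i$ is at most the distance from $i$ to $V\setminus K$.

The most self-contained community with echo resistance at most $R$ is described by the nonincreasing function
\begin{equation}
\delta(R)=\min\Big(\{1\}\cup\big\{|\partial K|/|K|:\ \emptyset\ne K\ne V,\ \R(K)\le R\big\}\Big).
\end{equation}
Our lower bounds use a separator condition, with constants $L\ge2$ and $0<\alpha\le1$.
\begin{itemize}
\item[(S)] For every $n\ge1$, every $S\subset V$ can be split into cells of at most $n$ vertices with at most $Ln^{-\alpha}|S|$ edges between different cells.
\end{itemize}
Graphs of bounded degree excluding a fixed minor satisfy (S) with $\alpha=1/2$, by iterating the separator theorem \cite{LT,AST}. Graphs drawn in a $\mathsf d$-dimensional Euclidean space or flat cubic torus, with bounded density and bounded edge lengths, satisfy it with $\alpha=1/\mathsf d$, by cutting along a randomly shifted grid.

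\subsection{Signals and updates}

We take the true state to be $+1$. Agent $i$ starts from $\theta_i(0)=s_i$, where the signals $s_i=\pm1$ are independent and equal $+1$ with a fixed probability $p\in(1/2,1)$. An active agent replaces $\theta_i$ by $\sum_jB_{ij}\theta_j$, and an idle agent keeps it. Except when a clique of leaders is present, we assume the following.
\begin{itemize}
\item[(A)] Degrees are at most $L$. We have $B_{ij}\in[1/L,L]$ if $i=j$ or $ij\in E$, and $B_{ij}=0$ otherwise. There are $\pi_i\in[1,L]$ with $\pi_iB_{ij}=\pi_jB_{ji}$. All rows of $B$ have the same sum $1+r$, with $|r|\ge1/L$.
\end{itemize}
On any graph of bounded degree this covers the rules
\[
\theta_i\longrightarrow a\theta_i+\frac b{\deg i}\sum_{j\sim i}\theta_j,\qquad a,b>0,\quad a+b\ne1.
\]
The excluded case $a+b=1$ is DeGroot averaging. The additive rule of \cite{LM} is $B=1+A$, with $A$ the adjacency matrix, and it satisfies (A) on regular graphs.

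At step $t$ agent $i$ is active if $\xi_i(t)=1$. The $\xi_i(t)$ are Bernoulli variables of mean $\Phi\in(0,1]$, independent of each other and of the signals. With $D_t=\mathrm{diag}(\xi(t))$,
\begin{equation}
\theta(t)=M_t\cdots M_1\theta(0),\qquad M_t=1+D_t(B-1).
\end{equation}
We write $\Phi=0$ for \emph{sequential} updating, where one uniformly chosen agent is active at each step. In \cite{LM} a uniform set of exactly $\Phi N$ agents is active. That schedule has the same two extremes as ours, and Theorem \ref{clique} covers it as well.

Constants $c,C>0$ may change from line to line and depend only on $L$ and $\alpha$, unless we say otherwise. We write $\asymp$ for equality up to such constants.

\subsection{Influence}

Some finite pattern of updates has a strictly positive matrix product, and it occurs infinitely often. By Birkhoff's contraction theorem \cite[Ch.~3]{Seneta}, the rows of $M_t\cdots M_1$, normalized to sum to one, converge almost surely to a common positive vector $w$. It lies in the convex hull of these rows at every time. Once idle steps are deleted, any fixed number of steps becomes sequential as $\Phi\to0$. Hence the law of $w$ is continuous at $\Phi=0$.

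If $Y=\sum_iw_i\theta_i(0)$ is nonzero, all beliefs eventually take its sign. We put
\begin{equation}
\Perr=\mathbb P\{Y\le0\},\qquad \I=\E\sum_iw_i^2,
\end{equation}
and call a sequence of societies with $N\to\infty$ \emph{wise} if $\Perr\to0$. The number $1/\I$ is the effective number of opinions in the consensus. Under (A), parallel updating gives $w\propto\pi$ and $\I\asymp1/N$, so nobody is a leader by position. Chebyshev's inequality gives $\Perr\le\I/(2p-1)^2$. A converse is proved in Appendix \ref{errors}.

\begin{proposition}\label{few}
Assume (A), $0\le\Phi<1$ and $\I\ge\epsilon>0$, and let $0<\eta<1/2$. There are $c',C'>0$, depending only on $L,\Phi,\epsilon,\eta$, such that with probability at least $c'$ some set of at most $C'$ agents has total influence at least $1-\eta$. Consequently $\mathbb P\{Y<0\}\ge c'(1-p)^{C'}$.
\end{proposition}

\section{Societies of equals}
\label{equals}

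Our main estimate bounds $\I$ on both sides by the same geometric function, with no reference to $N$.

\begin{theorem}\label{main}
Assume (A) and $0\le\Phi<1$. Then
\begin{equation}\label{upper}
\I\le\frac C{1-\Phi}\ \delta\Big(\frac c{1-\Phi}\Big)^{1/2}.
\end{equation}
If (S) also holds, then
\begin{equation}\label{lower}
\I\ge c\ \delta\Big(\frac C{1-\Phi}\Big)^{65/\alpha}.
\end{equation}
\end{theorem}

The proof occupies Appendices \ref{prelim}--\ref{low}. For a sequence of graphs with $N\to\infty$, let
\[
R_*=\inf\{R:\ \delta_N(R)\to0\},\qquad \inf\emptyset=\infty .
\]
Theorem \ref{main} and Proposition \ref{few} give the following at once.

\begin{corollary}\label{threshold}
Let a sequence of societies satisfy (A) and (S) with common constants, and fix $0\le\Phi<1$. It is wise if $(1-\Phi)R_*<c$, and it is not wise if $(1-\Phi)R_*>C$. The first assertion does not need (S).
\end{corollary}

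One self-contained community of low resistance therefore protects the entire society, even if it holds a vanishing fraction of the population. Taking $K$ to be all vertices but one in \eqref{sandwich}, we see that $R_*$ is finite whenever effective resistances are uniformly bounded. This is the case for expanders and three-dimensional tori \cite{LP}.

Both phases do occur for the additive rule. Replace each edge of a growing three-dimensional torus by a chain of $l$ copies of $K_7$ minus an edge, linked through their vertices of degree five. The resulting graphs are $6$-regular and satisfy (S) uniformly in $l$. All effective resistances are at most $Cl$, so $R_*\le Cl$. A set with $|\partial K|/|K|<c/l$ contains a whole chain, whose echo resistance is at least $cl$ by \eqref{sandwich}. Hence $R_*\asymp l$. For large fixed $l$, these societies are wise when $\Phi>1-c/l$ and are not wise when $\Phi<1-C/l$.

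In the plane the wise phase shrinks to the point $\Phi=1$.

\begin{theorem}\label{planar}
Assume (A) and $0\le\Phi<1$. Let $G$ be planar or, more generally, exclude a fixed minor. Then
\begin{equation}\label{planarbound}
\I\ge e^{-C/(1-\Phi)},
\end{equation}
where $C$ depends only on $L$ and the minor. The probability of a wrong consensus is thus bounded below independently of $N$. On growing square grids, $\limsup_N\I\le Ce^{-c/(1-\Phi)}$.
\end{theorem}

\begin{proof}
Kelner, Lee, Price and Teng \cite[Theorem 1.2]{KLPT} proved that if a graph with $n$ vertices and degrees at most $L$ excludes a fixed minor, its $j$-th smallest Laplacian eigenvalue is at most $Cj/n$. Let $e=|\partial K|\ge1$. The matrix $\Lambda_K$ differs from the Laplacian of the subgraph induced on $K$ by a matrix of rank at most $e$. By interlacing, its $j$-th eigenvalue is at most $C(j+e)/|K|$. When $j+e>|K|$ the same bound follows from $\|\Lambda_K\|\le2L$. Hence \eqref{sandwich} gives
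\[
\R(K)\ge\frac{\tr\Lambda_K^{-1}}{|K|}\ge c\sum_{j=1}^{|K|}\frac1{j+e}\ge c\log\frac{|K|}{2|\partial K|}.
\]
So $\delta(R)\ge\frac12\exp(-CR)$, and we apply \eqref{lower} and Proposition \ref{few}.

An $l\times l$ box inside a grid has $|\partial K|/|K|=4/l$ and $\max_iR_i\le C\log(l+1)$ \cite{LP}. Thus $\limsup_N\delta_N(R)\le C\exp(-cR)$, and we apply \eqref{upper}.
\end{proof}

On these same networks, sequential averaging is wise \cite{EPP}, and so is parallel updating under any rule satisfying (A). Theorem \ref{planar} shows that an arbitrarily small fixed miscalibration $r$, together with an arbitrarily small fixed asynchrony $1-\Phi$, is enough to end this.

\section{Societies with leaders}
\label{leaders}

We now turn to the networks of \cite{LM}. Throughout this Section $B=1+A$, the base graph is connected and $d$-regular with $d$ fixed, and constants depend on $d$. The simulations in \cite{LM} use $d=4$. We first show that without leaders, and with few short cycles, even sequential updating does no harm.

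\begin{theorem}\label{tree}
Let $d\ge4$. Suppose that, for each $l$, only $o(N)$ vertices lie on cycles of length at most $l$, as is typical of random regular graphs. Then the additive rule is wise for every fixed $\Phi\in[0,1]$.
\end{theorem}

\begin{proof}
The case $\Phi=1$ is clear. For $0<\Phi<1$ we use Proposition \ref{wise} of Appendix \ref{up}. Let $K$ consist of the vertices on no cycle of length at most $l$, and let $\omega=1-\Phi\eta$ with $0<\eta<1$. The $i$-th row sum of the matrix $\sigma^2\Gamma$ in \eqref{Gamma} is $f(A_K)_{ii}$, where, for $|x|\le d$,
\[
f(x)=\frac{(1-\Phi)x^2}{(d-x)(2+\Phi(d+x))+\eta(1+\Phi x)^2}\le\frac{x^2}{2(d-x)+\eta}.
\]
For $x<0$ this uses $\eta(1+\Phi x)^2\ge\eta-2\Phi d$.

Let $t_n$ count the closed walks of length $n$ from a vertex of the $d$-regular tree, so that $\sum_{n\ge0}t_nd^{-n}=(d-1)/(d-2)$. We have $(A_K^n)_{ii}\le t_n$ for $n\le l$, and $(A_K^n)_{ii}\le d^n$ always. With $\bar d=d+\eta/2$, each row sum is therefore at most
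\[
\sum_{n\ge2}\frac{t_n}{2\bar d^{\,n-1}}+\sum_{n>l}\frac{d^n}{2\bar d^{\,n-1}}.
\]
The first sum is strictly less than $d/(2(d-2))\le1$. So the total is less than one for a large $l=l(\eta)$. Since $|\partial K|/|K|\to0$, Proposition \ref{wise} gives $(1-\Phi)\I\le C\sqrt{\eta+o(1)}$. This is uniform in $\Phi$, so it extends to $\Phi=0$. Finally let $\eta\to0$.
\end{proof}

Now choose a set $\Hub$ of $k$ pairwise nonadjacent vertices, join them into a clique, and set $\theta_i(0)=0$ for $i\in\Hub$. Let $n$ be the number of leaders active in one step, conditioned to be positive.

\begin{theorem}\label{clique}
Let $k\to\infty$, with any connected $d$-regular base graphs and any $\Phi=\Phi_k\in(0,1]$. Activate either each agent independently with probability $\Phi$, or a uniform set of exactly $\Phi N$ agents. The additive rule is wise if and only if $\Phi k\to\infty$. If $n$ has a finite limit in law, then
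\begin{equation}\label{perp}
\Perr\longrightarrow\mathbb P\Big\{\sum_{j\ge1}\frac{\Sigma_j}{(1+n_1)\cdots(1+n_j)}<0\Big\}>0.
\end{equation}
Here the pairs $(n_j,\Sigma_j)$ are independent, $n_j$ has the limit law of $n$, and $\Sigma_j$ is a sum of $dn_j$ independent signals.
\end{theorem}

\begin{proof}
The identity $A(1+DA)=(1+AD)A$ shows that $w\propto Az$, where $z$ is the limit of $M_1\cdots M_t\mathbf 1_\Hub$ normalized by $\sum_{i\in\Hub}z_i=1$. This limit exists for the same reason as $w$. Thus $Y$ has the sign of $\Xi=\sum_iz_iS_i$, where $S_i$ is the sum of the signals of the informed neighbors of $i$. We have $|S_i|\le d$, and each leader has exactly $d$ such neighbors.

\emph{The periphery is negligible.} Let $y=\sum_{i\notin\Hub}z_i$, and apply one step to a vector normalized as above. An active leader $i$ gains at least $1-z_i$, and all leaders but the heaviest have $z_i\le1/2$. So the mass of $\Hub$ becomes at least $1+X/2$, where $X$ counts the active ones among these $k-1$ leaders. Under either schedule $\E X=\mu:=(k-1)\Phi$ and $\E X^2\le\mu+\mu^2$. Cauchy--Schwarz gives $\E[X/(2+X)]\ge\mu/(3+\mu)$, that is,
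\begin{equation}\label{bin}
\E(1+X/2)^{-1}\le(1+\mu/3)^{-1}.
\end{equation}
Conditioning a given nonleader to be active lowers $X$ by at most one in a suitable coupling, so it at most doubles this expectation. Also $\sum_{j\notin\Hub}(Az)_j\le d(1+y)$. The new value of $y$ therefore has mean at most $(y+2\Phi d(1+y))/(1+\mu/3)$. Iterating from $y=0$ and using Fatou's lemma, we get $\E y\le C/k$ for large $k$.

\emph{Many active leaders.} Let $\Phi k\to\infty$. Write $z\propto M_1z'$, where $z'$ is a copy of $z$ independent of $M_1$. Then $\max_{i\in\Hub}z_i\le(1+y')/(1+X/2)$, which tends to zero in probability by \eqref{bin}. Given $z$, the sum $\sum_{i\in\Hub}z_iS_i$ has mean $d(2p-1)$ and variance at most $d^2\max_{i\in\Hub}z_i$. So $\Xi\to d(2p-1)>0$ in probability.

\emph{Few active leaders.} Let $n$ have a finite limit in law. Let $t$ be the first step at which the set $\mathcal A$ of active leaders is nonempty. Then $z\propto M_1\cdots M_tz'$, where $z'$ is a copy of $z$ independent of $\mathcal A$. The matrices $M_1,\dots,M_{t-1}$ leave the coordinates in $\Hub$ unchanged. Given its size $n$, the set $\mathcal A$ is uniform, so $\sum_{i\in\mathcal A}z'_i\to0$ in probability. Since $|(Az')_i-1|\le z'_i+y'$ for each leader $i$,
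\[
\Xi=\frac{\Xi'+\sum_{i\in\mathcal A}S_i}{1+n}+o(1)\quad\text{in probability},\qquad \Xi'=\sum_iz'_iS_i .
\]
A leader shares an informed neighbor with at most $d^2$ leaders. So, with probability tending to one, the members of $\mathcal A$ have $dn$ distinct informed neighbors. For the same reason, resampling those signals changes $\Xi'$ by $o(1)$ in probability. The resampled variable has the law of $\Xi$ and is independent of $(n,\sum_{\mathcal A}S_i)$.

The laws of $\Xi$ are tight, since $|\Xi|\le d(1+y)$. Every limit point satisfies $\Xi\overset{\rm law}=(\Xi+\Sigma_1)/(1+n_1)$, with $\Xi$ independent of $(n_1,\Sigma_1)$ on the right. Iteration identifies it with the series in \eqref{perp}.

The series lies in $[-d,d]$, and it is negative if all the signals in its first two terms are wrong. It has no atoms, by a standard argument. The finite set of its heaviest atoms would be mapped into itself by both maps $x\mapsto(1+n_1)x\pm dn_1$, for any possible value of $n_1$. Its maximum would then be at most $-d$ and its minimum at least $d$, which is absurd. This proves \eqref{perp}.

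Finally $\E n\le1+\Phi k$, by the second moment bound used above. So if $\Phi k\not\to\infty$, then \eqref{perp} applies along a subsequence.
\end{proof}

With $k=fN$ leaders, as in \cite{LM}, every fixed $\Phi>0$ is wise, and the crossover takes place at about $1/f$ simultaneous updates. Under sequential updating $n=1$, and the series is $\sum_j2^{-j}\Sigma_j$. The $d$ acquaintances of the first leader to listen receive half of all influence, those of the second a quarter, and so on.

\section{Conclusions}
\label{concl}

The failure observed in \cite{LM} does not require an elite. Under (A) and (S), the random order of updates can create one unless the network contains a self-contained community whose echo resistance is at most of order $1/(1-\Phi)$. Planar networks of bounded degree have no such communities once these are required to be self-contained enough.

Corollary \ref{threshold} locates the transition up to constant factors. We have not shown that wisdom is monotone in $\Phi$, so we do not claim a single critical point. We have also not treated lower bounds without (S), or the additive rule on general irregular graphs, where the row sums vary.

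\appendix

\section{Growth rate and repeated meetings}
\label{prelim}

In Appendices \ref{prelim}--\ref{low} we assume (A) and $0<\Phi<1$. All constants are uniform in $\Phi$, so the case $\Phi=0$ of Theorem \ref{main} follows by continuity. For a row vector $u\ge0$ we write $u(K)=\sum_{i\in K}u_i$ and $|u|=u(V)$. A subscript $K$ denotes a principal submatrix, and a star denotes transposition.

Put $\sigma^2=\Phi(1-\Phi)$ and
\[
\beta=\frac r{1+\Phi r},\qquad\Lap=\frac{1+r-B}{1+\Phi r},\qquad P=1-\Phi\Lap,\qquad J=\beta-\Lap .
\]
The normalized update matrices and their products are
\[
m_t=\frac{M_t}{1+\Phi r}=P+(D_t-\Phi)J,\qquad W_t=m_1\cdots m_t .
\]
We have $|\beta|\asymp1$. The matrix $P$ is stochastic, has diagonal entries at least $c$, and is self-adjoint in $\ell^2(\pi)$. Hence every $P_K$ has spectrum in $[-1+c,1]$. Moreover $\langle f,\Lap f\rangle_\pi\asymp\En(f):=\sum_{ij\in E}(f_i-f_j)^2$.

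For a fixed probability vector $\rho$, the variable
\begin{equation}\label{Z}
Z=|\rho m|=1+\beta\sum_i(\xi_i-\Phi)\rho_i
\end{equation}
has mean one and lies in $[c,C]$. Taylor's formula gives
\begin{equation}\label{var}
-\E\log Z\asymp\E Z\log Z\asymp\mathrm{Var}\,Z\asymp\sigma^2\|\rho\|_2^2 .
\end{equation}
The law of $w$ is invariant under $w\mapsto wm/|wm|$ with $m$ independent. So, with $W_t$ independent of $w$,
\begin{equation}\label{kappa}
\E\log|wW_t|=-\kappa t,\qquad\text{where }\kappa\asymp\sigma^2\I .
\end{equation}
This is the relation between free energy and overlap of \cite{CH,CSY}.

Let $K\neq\emptyset$ and $0<\omega\le1$, with $\omega<1$ if $K=V$. Let $\gamma(K,\omega)$ be the spectral radius of
\begin{equation}\label{Gamma}
\Gamma_{ij}=\sum_{t\ge0}\omega^t\big[(J_KP_K^t)_{ij}\big]^2,\qquad i,j\in K .
\end{equation}
For $\psi\ge0$ on $K$ put $g=\sum_t\omega^tP_K^t\,\mathrm{diag}(\psi)(P_K^*)^t$ and $\|u\|_g^2=ugu^*$. The matrix $g$ is positive semidefinite, has nonnegative entries, and satisfies $\omega P_KgP_K^*=g-\mathrm{diag}(\psi)$. Together with the independence of the $\xi_i$, this gives
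\begin{equation}\label{quad}
\omega\|uP_K\|_g^2=\|u\|_g^2-\sum_i\psi_iu_i^2,\qquad
\E\|u(m_K-P_K)\|_g^2=\sigma^2\sum_i(\Gamma\psi)_iu_i^2 .
\end{equation}

\begin{lemma}\label{meet}
If $K\ne V$, $\omega\ge1/2$ and $1-\omega\le\Phi|K|^{-2}$, then $c\R(K)-C\le\Phi\gamma(K,\omega)\le C\R(K)$.
\end{lemma}

\begin{proof}
Conjugate $P_K,J_K,\Lap_K$ by $\mathrm{diag}(\sqrt\pi)$ to make them symmetric. This replaces $\Gamma$ by a similar matrix. Define $\Gamma^0$ and $\Gamma^1$ as in \eqref{Gamma}, with $J_K$ replaced by $1$ and $\Lap_K$ respectively. Entrywise,
\[
\beta^2\Gamma^0\le2\Gamma+2\Gamma^1,\qquad\Gamma\le2\beta^2\Gamma^0+2\Gamma^1 .
\]
The row sums of $\Gamma^1$ are at most the diagonal entries of $\Lap_K^2(1-P_K^2)^{-1}=\Phi^{-1}\Lap_K(1+P_K)^{-1}$. So $\|\Gamma^1\|\le C/\Phi$. Since $\R(K)\ge1/L$, it suffices to prove that $\Phi\|\Gamma^0\|\asymp\R(K)$.

On symmetric matrices with the trace inner product, let $\mathcal TF=F-\omega P_KFP_K$. Then $\Gamma^0\psi$ is the diagonal of $\mathcal T^{-1}\mathrm{diag}(\psi)$, whence
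\[
\|\Gamma^0\|=\max_F\frac{\sum_iF_{ii}^2}{\langle F,\mathcal TF\rangle}.
\]
By \eqref{sandwich}, the least eigenvalue of $\Lambda_K$ is at least $1/\tr\Lambda_K^{-1}\ge|K|^{-2}$. So any eigenvalues $x,x'$ of $P_K$ lie in $[-1+c,\,1-c\Phi|K|^{-2}]$, and
\[
1-\omega xx'=1-\omega+\tfrac\omega2\big[(1-x)(1+x')+(1+x)(1-x')\big]\asymp(1-x)+(1-x').
\]
Therefore $\langle F,\mathcal TF\rangle\asymp\Phi\tr(F\Lap_KF)$. Write $F_{ij}=\sqrt{\pi_i\pi_j}\,\tilde F_{ij}$. Then $\tr(F\Lap_KF)\asymp\tr(\tilde F\Lambda_K\tilde F)$ and $F_{ii}^2\asymp\tilde F_{ii}^2$, which proves the claim.
\end{proof}

\section{Upper bound on the concentration of influence}
\label{up}

\begin{lemma}\label{conc}
For every probability vector $u$ and $0<\lambda\le1$,
\[
\log\E|uW_t|^\lambda\le\lambda\,\E\log|uW_t|+C\Phi\lambda^2t .
\]
\end{lemma}

\begin{proof}
Let $V_n(u)=\E\log|uW_n|$. Given the past, each increment of the Doob martingale of $\log|uW_t|$ has the form $U-\E U$. Here $U=V_n(u'm)-V_n(u')$, and $u'\ge0$ is fixed. Jensen's inequality at the last step gives $\E U=V_{n+1}(u')-V_n(u')\le0$.

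Let $\E'$ average over an independent copy $v$ of $W_n\mathbf 1$. Put
\[
a_i=\frac{u'_i\,((B-1)v)_i}{u'v},\qquad X^\pm=\sum_i\xi_ia_i^\pm ,
\]
where $a_i^\pm$ are the positive and negative parts. Then $U=\E'\log(1+X^+-X^-)-\log(1+\Phi r)$. Since $B_{ii}\ge1/L$, we have $\sum_ia_i^-\le1-1/L$. Also $(1+X^+)(1-X^-)\le1+X^+-X^-$. It follows that
\[
U=U_1-U_2-\log(1+\Phi r),\qquad U_1=\E'\log(1+X^+)\ge0,\qquad0\le U_2\le L\,\E'X^- .
\]
Thus $U_2\le C$ and $\E U_2\le C\Phi$. Since $\E U\le0$, also $\E U_1\le C\Phi$. On the other hand, concavity of the logarithm gives
\[
\E U_1\ge\Phi\,\E'\log\Big(1+\sum_ia_i^+\Big)\ge\Phi\max_\xi U_1 ,
\]
so $U_1\le C$. Hence $U-\E U$ is bounded by $C$ and has variance at most $C\Phi$. This gives $\E e^{\lambda(U-\E U)}\le e^{C\Phi\lambda^2}$, and we multiply over the $t$ steps.
\end{proof}

\begin{proposition}\label{wise}
If $\sigma^2\gamma(K,\omega)<1$, then $(1-\Phi)\I\le C\sqrt\epsilon$, where $\epsilon=(1-\omega)/\Phi+|\partial K|/|K|$.
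\end{proposition}

\begin{proof}
Since $\I\le1$, we may assume that $\epsilon$ is small. Let $\mu$ be the top eigenvalue of $P_K$, with left eigenvector $u\ge0$, $|u|=1$. The test function $\mathbf 1_K$ gives $\mu\ge1-C\Phi\epsilon$. Let $Z_t=|u\,m_{1,K}\cdots m_{t,K}|$. Then $Z_t\le|uW_t|$ and $\E Z_t=\mu^t$.

Take $\psi=(1-\sigma^2\Gamma)^{-1}\mathbf 1\ge\mathbf 1$. Then $g$ is positive definite, and \eqref{quad} gives $\E\|u'm_K\|_g^2\le\omega^{-1}\|u'\|_g^2$ for all $u'$. So $\E Z_t^2=O(\omega^{-t})$ as $t\to\infty$. By H\"older's inequality, for $0<\lambda<1$,
\[
\E|uW_t|^\lambda\ge\frac{(\E Z_t)^{2-\lambda}}{(\E Z_t^2)^{1-\lambda}}\ge e^{-C\Phi\epsilon t-O(1)} .
\]
Next, $|uW_t|\le|wW_t|/\min_iw_i$, and the logarithms of $|uW_t|$ and $|wW_t|$ are at most $Ct$ in absolute value. Bounded convergence and \eqref{kappa} give $\limsup_tt^{-1}\E\log|uW_t|\le-\kappa$. Lemma \ref{conc} now yields $\lambda\kappa\le C\Phi(\epsilon+\lambda^2)$. Take $\lambda=\sqrt\epsilon$ and use \eqref{kappa}.
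\end{proof}

If $\R(K)\le c/(1-\Phi)$ with $c$ small, then $\sigma^2\gamma(K,1)<1$ by Lemma \ref{meet}. Proposition \ref{wise} then proves \eqref{upper}.

\section{Lower bound on the concentration of influence}
\label{low}

The proof has three steps. A set of high echo resistance amplifies a moment of order slightly above one. This produces an entropy gain that exceeds the cost of cutting the graph into cells. A variational argument then turns the gain, which holds only on average over space, into decay of a fractional moment. Quadratic functionals of the polymer endpoint go back to \cite{CH}. Playing moments near one against a polynomial cost is an idea used on lattices in \cite{JL}, and the final fractional moment bound follows \cite{CV}.

Assume (S). Fix
\[
q=1+\alpha/4,\qquad\delta=\delta\big(C_0/(1-\Phi)\big),\qquad h=(8L/\delta)^{1/\alpha},
\]
where $C_0\ge1$ is chosen in Lemma \ref{trap}. We must show that $\I\ge ch^{-65}$. Since $\I\ge1/N$, we may assume $N>h$. Call a nonempty set $H$ a \emph{trap} if $|H|\le h$ and $\R(H)>C_0/(1-\Phi)$.

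\subsection{Amplification in a trap}

\begin{lemma}\label{trap}
If $C_0$ is large enough, every trap $H$ has a vertex $x_H$ and a seminorm $\|\cdot\|_H$ on $\mathbb R^V$ such that $u_{x_H}\le\|u\|_H\le u(H)$ for $u\ge0$, and
\begin{equation}\label{amp}
\E\frac{\|\rho m\|_H^q}{|\rho m|^{q-1}}\ge\Big(1+\frac\Phi{4h^2}\Big)\|\rho\|_H^q-C\Phi\,\rho(H)^2
\end{equation}
for every probability vector $\rho$.
\end{lemma}

\begin{proof}
Take $K=H$ and $\omega=1-\Phi/(2h^2)$ in \eqref{Gamma}. Let $\psi\ge0$ be a right eigenvector of $\Gamma$ for $\gamma=\gamma(H,\omega)$. Scale it so that the largest diagonal entry of $g$ is one, attained at $x_H$. Let $\|u\|_H$ be the $g$-seminorm of the restriction of $u$ to $H$. All entries of $g$ lie in $[0,1]$. This gives the first assertion, and shows that the seminorm is monotone on nonnegative vectors.

We claim that $B_HgB_H^*\le Cg$ entrywise. From $\omega P_HgP_H^*\le g$ we get
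\[
(1-\Phi)^2g+\Phi(1-\Phi)B_Hg+\Phi^2B_HgB_H^*\le(1+C\Phi)g .
\]
If $\Phi\ge1/2$ the claim follows. Otherwise we get $B_Hg\le Cg$, and we apply this inequality and its transpose.

Let $u=\rho|_H$. We may assume $\|u\|_g>0$. Put $y=uP_H$ and $z=u(m_H-P_H)$. For $0\le s\le1$ we have $cu\le y+sz\le Cu(1+B_H)$ entrywise, so the claim gives $\|y+sz\|_g\asymp\|u\|_g$. The second derivative of $\|y+sz\|_g^q$ in $s$ is at least $q(q-1)\|y+sz\|_g^{q-2}\|z\|_g^2$. Since $\E z=0$,
\[
\E\|um_H\|_g^q\ge\|y\|_g^q\Big(1+c_1\frac{\E\|z\|_g^2}{\|y\|_g^2}\Big)\ge\big(\|y\|_g^2+c_1\E\|z\|_g^2\big)^{q/2},
\]
with $c_1>0$ independent of $C_0$. By Lemma \ref{meet}, $\sigma^2\gamma\ge cC_0-C$. Choose $C_0$ so that $c_1\sigma^2\gamma\ge2\ge1/\omega$. Then \eqref{quad} gives
\[
\E\|um_H\|_g^q\ge\omega^{-q/2}\|u\|_g^q\ge\Big(1+\frac\Phi{4h^2}\Big)\|u\|_g^q .
\]

It remains to insert the denominator $Z=|\rho m|$. Put $X=\|um_H\|_g^q\le\|\rho m\|_H^q$. Convexity gives $Z^{1-q}\ge1-(q-1)(Z-1)$. The variable $X$ depends only on the $\xi_i$ with $i\in H$, and $X\le C\rho(H)$. So \eqref{Z} gives $|\E X(Z-1)|\le C\Phi\rho(H)^2$, and \eqref{amp} follows.
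\end{proof}

\subsection{Entropy gain}

Let $\tau=C_1h^{13}$ with $C_1$ large, $T=\lceil\tau/\Phi\rceil$ and $n=\tau^{2/\alpha}$. Define
\[
\ell_i=\E\sum_jW_T(i,j)\log W_T(i,j),\qquad 0\log0=0 .
\]

\begin{lemma}\label{entropy}
If $C_1$ is large enough, then $\sum_{i\in S}\pi_i\ell_i\ge\pi(S)-C\tau^2|\partial S|$ for every $S\subset V$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $C_1$. First take a nonempty cell $K$ with $|K|\le n$. Let $b=|\partial K|/|K|$, $\nu=\pi\mathbf 1_K/\pi(K)$ and $\rho_t=\nu W_t/|\nu W_t|$. The process $|\nu W_t|$ is a martingale of mean one. Let $\hat\E$ denote expectation weighted by $|\nu W_T|$, so that $\hat\E\rho_t=\nu P^t$ for $t\le T$.

Write $\mathrm{Ent}$ for Shannon entropy. Convexity of $x\log x$ gives $\sum_i\nu_i\ell_i\ge\hat\E\log|\nu W_T|-\hat\E\,\mathrm{Ent}(\rho_T)$. By \eqref{var} and concavity of entropy,
\begin{equation}\label{balance}
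\sum_i\nu_i\ell_i\ge c\,\mathcal G-\mathrm{Ent}(\nu P^T),\qquad\mathcal G=\sigma^2\sum_{t<T}\hat\E\|\rho_t\|_2^2 .
\end{equation}

\emph{The cost.} Reversibility gives $\|\nu P-\nu\|_1\le C\Phi b$. Hence
\begin{equation}\label{leak}
\|\nu P^t-\nu\|_1\le C\tau b\qquad(t\le T).
\end{equation}
Let $f_j$ be the distance from $j$ to $K$. Then $|(P-1)f|\le C\Phi$ pointwise and $\nu(P-1)f\le C\Phi b$. By \eqref{leak}, $\nu P^t(P-1)f\le C\Phi\tau b$, and summing over $t<T$ gives $\nu P^Tf\le C\tau^2b$. Since $\sum_j(2L)^{-f_j}\le2n$, Gibbs' inequality yields
\begin{equation}\label{cost}
\mathrm{Ent}(\nu P^T)\le\log(2n)+C\tau^2b .
\end{equation}

\emph{The gain.} Suppose $b\le c_2/(h\tau)$ with $c_2$ small. In particular $b\le\delta/4$. By (S), split $K$ into pieces $H$ of size at most $h$ with
\[
\sum_H|\partial H|\le(2Lh^{-\alpha}+b)|K|\le\delta|K|/2 .
\]
A piece that is not a trap has $|\partial H|\ge\delta|H|$, by the definition of $\delta$. So traps cover at least half of $K$, and there are at least $|K|/(2h)$ of them. Their existence and \eqref{sandwich} also give $1-\Phi\ge1/h$.

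Let $Q$ be the set of the vertices $x_H$ of these traps. Then $\nu(Q)\ge1/(2Lh)$. By \eqref{leak} and the choice of $c_2$, $\nu P^t(Q)\ge1/(4Lh)$ for $t\le T$. Put $y_t=\hat\E\sum_H\|\rho_t\|_H^q$, the sum being over the traps. Jensen's inequality and $|Q|\le n$ give
\[
1\ge y_t\ge\sum_{x\in Q}\big[(\nu P^t)_x\big]^q\ge n^{1-q}(4Lh)^{-q}\ge c\,\tau^{-1/2}h^{-2}.
\]
The left side of \eqref{amp}, at $\rho=\rho_t$, is the conditional mean of $\|\rho_{t+1}\|_H^q$ under $\hat\E$. Since $\sum_H\rho(H)^2\le h\|\rho\|_2^2$, we obtain
\[
y_{t+1}-y_t\ge c\,\Phi\tau^{-1/2}h^{-4}-C\Phi h\,\hat\E\|\rho_t\|_2^2 .
\]
Sum over $t<T$, and use $y_T-y_0\le1$ and $1-\Phi\ge1/h$. The result is $\mathcal G\ge c\sqrt\tau\,h^{-6}-C$.

If instead $b>c_2/(h\tau)$, then $\sqrt\tau\,h^{-6}\le C\tau^2b$, and we only use $\mathcal G\ge0$. In both cases \eqref{balance} and \eqref{cost} give
\[
\sum_i\nu_i\ell_i\ge c\sqrt\tau\,h^{-6}-C\log(2\tau)-C\tau^2b .
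\]

Now split $S$ into cells of size at most $n$, using (S). Their boundaries have total size at most $|\partial S|+2L\tau^{-2}|S|$. Multiply the last inequality by $\pi(K)$ and sum over the cells:
\[
\sum_{i\in S}\pi_i\ell_i\ge\big(c\sqrt\tau\,h^{-6}-C\log(2\tau)\big)\pi(S)-C\tau^2|\partial S| .
\]
Since $\sqrt\tau\,h^{-6}=\sqrt{C_1h}$, the bracket is at least one for large $C_1$, uniformly in $h\ge1$.
\end{proof}

\subsection{Decay of a fractional moment}

Let $\mathbb Q_i$ be the joint law of the updates and a vertex $j$, obtained by weighting with $W_T(i,j)$. Under $\mathbb Q_i$, the vertex $j$ has law $P^T(i,\cdot)$, and $\zeta=\log W_T(i,j)$ has mean $\ell_i$.

By \eqref{var}, $\E(\sum_jW_T(i,j))^2\le(1+C\Phi)^T$. The walk $P$ moves with probability at most $C\Phi$ per step. So Jensen's inequality and Cauchy--Schwarz give
\[
\Big(\E\sum_jW_T(i,j)^{1/2}\Big)^2\le\sum_j(2L)^{-\mathrm{dist}(i,j)}\ \sum_jP^T(i,j)(2L)^{\mathrm{dist}(i,j)}\le2(1+C\Phi)^T .
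\]
These two bounds yield $\mathbb Q_ie^{|\zeta|/2}\le e^{C\tau}$, and hence, by Jensen's inequality,
\begin{equation}\label{tail}
\mathbb Q_ie^{|\zeta|/(2\tau)}\le C .
\end{equation}

For $0<\epsilon\le1/(8\tau)$, let $\varrho$ be the spectral radius of the matrix $U_{ij}=\E\,W_T(i,j)^{1-\epsilon}$. Let $f\ge0$ be a corresponding right eigenvector, with $\sum_i\pi_if_i^2=1$. With $v=e^{-\epsilon\zeta}-1$,
\[
\varrho=\sum_i\pi_i\mathbb Q_i\big[f_if_j(1+v)\big]
\le\sum_i\pi_i\mathbb Q_i\Big[f_if_j+\tfrac14(f_i-f_j)^2+f_i^2(v+v^2)\Big].
\]
The first two terms contribute $1-\frac12\langle f,(1-P^T)f\rangle_\pi$. This is at most $1-c\,\En(f)$. Indeed, an eigenvalue $x\in[0,C]$ of $\Lap$ satisfies $|1-\Phi x|\le1-c\Phi x$, so $1-(1-\Phi x)^T\ge cx$.

For the third term, Taylor's formula and \eqref{tail} give $\mathbb Q_i[v+v^2]\le-\epsilon\ell_i+C\epsilon^2\tau^2$. Integrating Lemma \ref{entropy} over the level sets of $f^2$, we get
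\[
\sum_i\pi_if_i^2\ell_i\ge1-C\tau^2\sum_{ij\in E}|f_i^2-f_j^2|\ge1-C\tau^2\En(f)^{1/2}.
\]
Therefore
\[
\varrho\le1-\epsilon-c\,\En(f)+C\epsilon\tau^2\En(f)^{1/2}+C\epsilon^2\tau^2\le1-\epsilon+C\epsilon^2\tau^4 .
\]
Choosing $\epsilon=c\tau^{-4}$ with $c$ small gives $\varrho\le1-\epsilon/2$.

Finally, cut time into $l$ blocks of length $T$. Jensen's inequality, subadditivity of $x^{1-\epsilon}$ and independence of the blocks give
\[
-(1-\epsilon)\kappa\,lT\le\log\E|wW_{lT}|^{1-\epsilon}\le\log\sum_{i,j}(U^l)_{ij}.
\]
Letting $l\to\infty$, we find $\kappa\ge\epsilon/(2T)\ge c\Phi\tau^{-5}$. By \eqref{kappa}, $\I\ge c\tau^{-5}\ge ch^{-65}$. This proves \eqref{lower}.

\section{From concentrated influence to errors}
\label{errors}

We prove Proposition \ref{few}. View $u\mapsto uM$ as moving mass: an active agent $i$ replaces its mass $u_i$ by masses $u_iB_{ij}$ at the sites $j$. After normalization, this dynamics preserves the law of $w$. Start it from a copy of $w$. With probability at least $\epsilon/2$ some vertex $x$ has mass at least $\epsilon/2$. Condition on such a starting vector. Let $S$ be the ball of radius $t+1$ about $x$, where $t$ is a large integer depending only on $L,\Phi,\epsilon,\eta$.

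Suppose $0<\Phi<1$. Prescribe the next $t$ steps inside $S$ as follows. If $r<0$, all agents in $S$ are idle. If $r>0$, those within distance $t$ of $x$ are always active, and the others are idle. This event has probability bounded below independently of $N$. On it, no mass leaves $S$, and the final mass in $S$ is at least $\frac\epsilon2\max(1,1+r)^t$.

The final mass outside $S$ has then never visited $S$. It depends only on the updates outside $S$, and has mean at most $(1+\Phi r)^t$. So it is at most $2(1+\Phi r)^t$ with probability at least $1/2$. Since $\max(1,1+r)>1+\Phi r$ and $|r|\ge1/L$, for large $t$ the ball $S$ holds a fraction $1-\eta$ of the mass.

For $\Phi=0$, generate the updates by independent Poisson clocks of rate one. The mean total mass after time $s$ is $e^{rs}$. If $r<0$, keep $S$ idle for time $t$ and argue as before. If $r>0$, prescribe $t$ sweeps within one unit of time, and no other update in $S$. In each sweep, every agent within distance $t$ of $x$ updates once, in order of decreasing distance. The mass descending from $x$ moves outward by at most one step per sweep. Each sweep multiplies it by at least $1+r$, because an agent loses no mass before its own turn. So $S$ ends with mass at least $\frac\epsilon2(1+r)^t$, while the mass outside has mean at most $e^r$. We conclude in the same way.

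In all cases $|S|$ is bounded independently of $N$. The signals are independent of $w$. If all those in $S$ are wrong, then $Y\le-(1-\eta)+\eta<0$. This proves the last assertion.

\begin{thebibliography}{99}
\bibitem{Galton} F. Galton, Vox populi, Nature {\bf 75}, 450 (1907).
\bibitem{DVZ} P. M. DeMarzo, D. Vayanos and J. Zwiebel, Persuasion bias, social influence, and unidimensional opinions, Q. J. Econ. {\bf 118}, 909 (2003).
\bibitem{DeGroot} M. H. DeGroot, Reaching a consensus, J. Am. Stat. Assoc. {\bf 69}, 118 (1974).
\bibitem{GJ} B. Golub and M. O. Jackson, Na\"ive learning in social networks and the wisdom of crowds, Am. Econ. J. Microecon. {\bf 2}, 112 (2010).
\bibitem{EPP} D. Elboim, Y. Peres and R. Peretz, The asynchronous DeGroot dynamics, arXiv:2209.05764.
\bibitem{MTJ} P. Molavi, A. Tahbaz-Salehi and A. Jadbabaie, A theory of non-Bayesian social learning, Econometrica {\bf 86}, 445 (2018).
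\bibitem{LM} G. Livan and M. Marsili, What do leaders know?, arXiv:1306.3830.
\bibitem{Liggett} T. M. Liggett, {\em Interacting Particle Systems} (Springer, 1985), Ch.~IX.
\bibitem{Yoshida} N. Yoshida, Phase transitions for the growth rate of linear stochastic evolutions, arXiv:0805.2652; Localization for linear stochastic evolutions, arXiv:0810.4218.
\bibitem{NY} Y. Nagahata and N. Yoshida, Localization for a class of linear systems, arXiv:0907.4200.
\bibitem{CV} F. Comets and V. Vargas, Majorizing multiplicative cascades for directed polymers in random media, ALEA {\bf 2}, 267 (2006).
\bibitem{Lacoin} H. Lacoin, New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$, Commun. Math. Phys. {\bf 294}, 471 (2010).
\bibitem{BL} Q. Berger and H. Lacoin, The high-temperature behavior for the directed polymer in dimension $1+2$, Ann. Inst. H. Poincar\'e Probab. Stat. {\bf 53}, 430 (2017); Q. Berger and S. Nakajima, Sharp behavior of the free energy for the two-dimensional directed polymer model, arXiv:2605.30707.
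\bibitem{CSZ} C. Cosco, I. Seroussi and O. Zeitouni, Directed polymers on infinite graphs, arXiv:2010.09503.
\bibitem{KKN} N. Kajino, K. Konishi and M. Nakashima, Two-sided bounds on free energy of directed polymers on strongly recurrent graphs, arXiv:2010.12312.
\bibitem{LT} R. J. Lipton and R. E. Tarjan, Applications of a planar separator theorem, SIAM J. Comput. {\bf 9}, 615 (1980).
\bibitem{AST} N. Alon, P. Seymour and R. Thomas, A separator theorem for nonplanar graphs, J. Am. Math. Soc. {\bf 3}, 801 (1990).
\bibitem{Seneta} E. Seneta, {\em Non-negative Matrices and Markov Chains}, 2nd ed. (Springer, 1981).
\bibitem{LP} D. A. Levin and Y. Peres, {\em Markov Chains and Mixing Times}, 2nd ed. (AMS, 2017).
\bibitem{KLPT} J. A. Kelner, J. R. Lee, G. N. Price and S.-H. Teng, Metric uniformization and spectral bounds for graphs, arXiv:1008.3594.
\bibitem{CH} P. Carmona and Y. Hu, On the partition function of a directed polymer in a Gaussian random environment, Probab. Theory Relat. Fields {\bf 124}, 431 (2002); Strong disorder implies strong localization for directed polymers in a random environment, ALEA {\bf 2}, 217 (2006).
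\bibitem{CSY} F. Comets, T. Shiga and N. Yoshida, Directed polymers in a random environment: path localization and strong disorder, Bernoulli {\bf 9}, 705 (2003).
\bibitem{JL} S. Junk and H. Lacoin, Strong disorder and very strong disorder are equivalent for directed polymers, arXiv:2402.02562.
\end{thebibliography}

\end{document}
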